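# Local minima of the CC-CMA cost in weak Gaussian noise: a guarantee independent of the number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean cost of the cross-correlation and constant modulus algorithm (CC-CMA) for memoryless mixtures of independent circular sources, with no more outputs than sources. Gu, Lazard, Rouillier and Xiang treated two constant modulus sources without noise. We allow any number of sources with kurtoses $k_j<2$, any channel of full column rank, and Gaussian noise. If the mixing parameter is at least $2\max_j(2-k_j)$ and the signal-to-noise ratio exceeds a level depending only on $\max_jk_j$, then every local minimum separates the sources. Up to phases, there is exactly one minimum for each assignment of distinct sources to the outputs, and it is close to the scaled Wiener receiver. For two sources without noise, we also determine the root distribution of the associated semi-algebraic set and the exact admissible range of the mixing parameter, for all kurtoses below two.

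## 1 Introduction

Blind signal separation seeks to recover independent sources from unknown linear mixtures. The CC-CMA [2], [3] minimizes the sum of a constant modulus term, which drives each output towards one source, and a cross-correlation term, which discourages two outputs from choosing the same source. A mixing parameter $\alpha>0$ weights the second term. The algorithm is called globally convergent when every local minimum of its mean cost separates the sources.

Castedo, Escudero and Dapena [3] classified the stationary points for two complex sources without noise. Gu, Lazard, Rouillier and Xiang [1] found a gap in that analysis and asked for necessary and sufficient conditions on the kurtoses $k_1,k_2$ and on $\alpha$. For $k_1=k_2=1$ they counted the missing stationary points by computer algebra, and concluded that global convergence holds when $\alpha\ne1$. Real convolutive channels are studied in [4], and bounds on the mixing parameter that account for noise and undermodelling are derived in [5]. For a single output, Zeng, Tong and Johnson [6] give a condition under which a local minimum exists near a Wiener receiver. In a related problem, Boumal [7] and Jin [8] proved that the $\ell_4$ norm has no spurious local maximum on the orthogonal group. That problem corresponds to real, noise-free data and exactly uncorrelated outputs.

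Our main result, Theorem 3, describes all local minima of the noisy cost for any number of sources, provided $\alpha\ge2\max_j(2-k_j)$ and the noise is Gaussian and weak enough. The admissible noise level depends only on how far the kurtoses are from two. It is independent of $\alpha$ and of the numbers of sources, sensors and outputs. We know of no earlier result of this kind for the CC-CMA.

This does not follow by perturbing a noise-free result. With $K$ sources, there are saddle points whose negative curvature is only of order $1/K$. In fact, an arbitrarily weak *non-Gaussian* disturbance can create an undesired minimum when $K$ is large (Section 6). Our proof adapts the rotation at a largest entry used in [8] to correlated outputs. We combine it with a spectral norm estimate for the outputs that have locked onto a source, and with an averaging argument for the others.

We also solve the two-source problem of [1] for all $k_1,k_2<2$ (Theorems 1 and 2). For $k_1=k_2=1$ the exact condition is $\alpha>1$. The range $\alpha<1$ admitted in [1] must be removed, because both outputs can then settle on one source.

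Section 2 formulates the problem and Section 3 derives the optimality conditions. Section 4 gives the root distribution for two sources. Section 5 contains the convergence analysis, Section 6 shows by examples that hypotheses on the noise are needed, and Section 7 concludes.

## 2 Problem Formulation

Let $1\le M\le K\le N$ be the numbers of outputs, sources and sensors. The model is
$$x=As+n,\qquad y=Wx. \tag{1}$$
The sources are independent, with $Es_j=Es_j^2=0$, $E|s_j|^2=1$ and $k_j=E|s_j|^4\in[1,2)$. The noise is circular Gaussian with covariance $R_n$ and is independent of $s$. We assume that $A$ has full column rank and that $R_x=AA^*+R_n$ is invertible, where $^*$ is the conjugate transpose. The cost is
$$J=\sum_iE(|y_i|^2-1)^2+\frac\alpha2\sum_{i\ne l}|Ey_i\bar y_l|^2. \tag{2}$$
It is unchanged when an output is multiplied by a phase. The Wiener estimate of $s$ is $\hat s=A^*R_x^{-1}x$.

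We measure the effect of noise through $\Gamma=A^*R_x^{-1}A$. Let $\Delta=\operatorname{diag}(d_j)$, with $0<d_j\le1$, and $\varepsilon\ge0$ satisfy
$$(1-\varepsilon)\Delta^2\preceq\Gamma\preceq\Delta^2,\qquad\text{and put}\quad c_j=(2-k_j)d_j^4\in(0,1]. \tag{3}$$
Two choices are useful. Here and below, $\|\cdot\|$ is the Euclidean or spectral norm.

- For any channel, $AA^*\preceq R_x\preceq AA^*+\|R_n\|I$. Hence (3) holds with $\Delta=I$ and $\varepsilon=1/\mathrm{SNR}$, where $\mathrm{SNR}=\sigma_{\min}(A)^2/\|R_n\|$.
- For white noise of any power, (3) holds with $\Delta^2=\|\Gamma\|I$ and $\varepsilon=1-\sigma_{\min}(A)^2/\sigma_{\max}(A)^2$.

Without noise we take $\Delta=I$, so that $c_j=2-k_j$, and write $G=WA$. Suppose also that $M=K=2$. At a local minimum with no zero entry, $g_{11}\bar g_{12}\bar g_{21}g_{22}$ is negative, since its phase enters $J$ only through the cross-correlation. The moduli then satisfy, for $i,j\in\{1,2\}$, $i'=3-i$ and $j'=3-j$,
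$$|g_{ij}|\big(2k_j|g_{ij}|^2+4|g_{ij'}|^2-2+\alpha|g_{i'j}|^2\big)=\alpha|g_{i'j}g_{ij'}g_{i'j'}|,\qquad|g_{ij}|>0. \tag{4}$$
This is the semi-algebraic set of [1].

## 3 Mathematical Preliminaries

### 3.1 Whitened coordinates

Let $S_0=(\Delta^{-1}\Gamma\Delta^{-1})^{1/2}$, and write $R_x^{-1/2}A\Delta^{-1}=\Phi\binom{S_0}{0}$ with $\Phi$ unitary. Put
$$S=\operatorname{diag}(S_0,I_{N-K}),\qquad B=WR_x^{1/2}\Phi,\qquad G=BS,\qquad R=BB^*.$$
Then $(1-\varepsilon)I\preceq S\preceq I$, $R=Eyy^*$, and $(WA)_{ij}=d_jg_{ij}$ for $j\le K$. Set $c_j=0$ for $j>K$, and $r_i=R_{ii}$. Gaussian noise has no fourth cumulant, so
$$J=\sum_i(2r_i^2-2r_i+1)+\frac\alpha2\sum_{i\ne l}|R_{il}|^2-\sum_{i,j}c_j|g_{ij}|^4. \tag{5}$$

Define $Y_{ij}=c_j|g_{ij}|^2g_{ij}$. Let $\Lambda$ be the Hermitian matrix with diagonal entries $\lambda_i=4r_i-2$ and off-diagonal entries $\alpha R_{il}$. Thus
$$\Lambda=\alpha R-D,\qquad D=\operatorname{diag}(D_i),\qquad D_i=\alpha r_i-\lambda_i=\frac\alpha2+\Big(\frac\alpha4-1\Big)\lambda_i. \tag{6}$$

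### 3.2 Optimality conditions

A matrix $B$ is stationary exactly when
$$\Lambda B=2YS. \tag{7}$$
With $\dot R=HB^*+BH^*$ and $\dot G=HS$, the coefficient of $t^2$ in $J(B+tH)$ is
$$\mathcal Q(H)=\operatorname{tr}H^*\Lambda H+2\sum_i\dot R_{ii}^2+\frac\alpha2\sum_{i\ne l}|\dot R_{il}|^2-\sum_{i,j}c_j\big(2|g_{ij}\dot g_{ij}|^2+4(\operatorname{Re}\bar g_{ij}\dot g_{ij})^2\big). \tag{8}$$
We call a stationary point with $\mathcal Q\ge0$ a *second-order point*. Every local minimum is one. At such a point,
$$\dot R=0\quad\Longrightarrow\quad\operatorname{tr}H^*\Lambda H\ge6\sum_{i,j}c_j(\operatorname{Re}\bar g_{ij}\dot g_{ij})^2. \tag{9}$$
Let $e_i$ denote the coordinate vectors, $\rho_i=Re_i-r_ie_i$ and $f_i=\sum_jc_j|g_{ij}|^4$. Equation (7) gives $\Lambda R=2YG^*$, whose diagonal reads
$$\lambda_ir_i+\alpha\|\rho_i\|^2=2f_i. \tag{10}$$

We shall use the Schur test: a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $a^{1-1/p}b^{1/p}$ on $\ell_p$.

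**Lemma 1.** *At a second-order point, $\Lambda\succeq0$ and $1/2\le r_i\le1$. If $\alpha\ge2\max_jc_j$, then $\|B\|^2\le2$ and $\|\Lambda\|\le12$. If $\alpha\ge4$, then $R\succeq I/2$.*

*Proof.* Let $z\in\mathbb C^M$ be nonzero. If $Bh=0$ for some $h\ne0$, apply (9) to $H=zh^*$, as is usual in low-rank semidefinite programming. Otherwise $B$ is square and invertible, and we apply (9) to $H=\sqrt{-1}\,z(B^{-1}z)^*$. In both cases $z^*\Lambda z\ge0$. In particular $r_i\ge1/2$.

Let $\bar c=\max_jc_j$. Since $\sum_j|g_{ij}|^2\le r_i$, (10) gives $4r_i-2\le2\bar cr_i$. Hence $r_i\le1$ and $\lambda_i\le2\bar c$.

If $\alpha\ge2\bar c$, then $\|D\|\le\alpha$. The Schur test gives $\|Y\|\le\bar c\|B\|$, so $\alpha RB=DB+2YS$ yields $\|B\|^2\le2$. For $\alpha\le4$ we obtain $\|\Lambda\|\le3\alpha\le12$. For $\alpha\ge4$, (6) gives $R\succeq D/\alpha\succeq I/2$, and then $\|\Lambda\|\le\sqrt2\,\|2YS\|\le4$. ∎

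## 4 Root Distribution for Two Sources

In this section $M=K=2$, there is no noise, and $c_1\ge c_2$. Define
$$\chi(\alpha)=\big(2k_1(\alpha-c_2)-\alpha(c_1-c_2)\big)\big(2k_2(\alpha-c_1)+\alpha(c_1-c_2)\big)-16(\alpha-c_1)(\alpha-c_2).$$

**Theorem 1.** *If $c_1>c_2$, then $\chi$ has two roots, with $0<\alpha_-<c_2<c_1<\alpha_+$, and the number of solutions of (4) is as follows.*

| $\alpha$ | $(0,\alpha_-)$ | $[\alpha_-,c_2)$ | $[c_2,c_1]$ | $(c_1,\alpha_+)$ | $[\alpha_+,\infty)$ |
|---|---|---|---|---|---|
| solutions | 5 | 3 | 2 | 3 | 1 |

*If $c_1=c_2=c$, then $\chi$ has the double root $\alpha_\pm=c$. There are five solutions for $\alpha<c$ and one for $\alpha>c$. For $\alpha=c$ the solutions form the arc $|g_{11}|=|g_{21}|$, $|g_{12}|=|g_{22}|$, $|g_{11}|^2+|g_{12}|^2=2/(4-c)$.*

The case $c=1$ is the subject of Theorem 5 of [1]. The three points listed separately there for $\alpha=1$ lie on the arc.

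*Proof.* Write $|g_{11}|^2,|g_{21}|^2=P\pm a$ and $|g_{12}|^2,|g_{22}|^2=Q\pm b$. Define $t>0$, $u$ and $v$ by
$$Q^2-b^2=t^2(P^2-a^2),\qquad u=\tfrac\alpha2(1-t),\qquad v=-u/t. \tag{11}$$
Divide each equation of (4) by $2|g_{ij}|$, and take sums and differences over the two outputs. This gives
$$(k_1+u)P+2Q=1=2P+(k_2+v)Q, \tag{12}$$
$$(k_1-u)a+2b=0=2a+(k_2-v)b. \tag{13}$$

*Solutions with $a=b=0$.* Here $Q=tP$, and the difference of the equations (12) becomes
$$(\alpha-c_2)t=\alpha-c_1. \tag{14}$$
Every positive root $t$ gives one solution, because $u=(c_1-c_2t)/2$ and so $1/P=k_1+u+2t>0$. There is therefore one such solution if $\alpha\notin[c_2,c_1]$, the stated arc if $\alpha=c_1=c_2$, and none otherwise.

*Solutions with $(a,b)\ne0$.* Now $(k_1-u)(k_2-v)=4$, so $t\ne1$. We count the solutions with $t<1$, without using the order of $c_1$ and $c_2$. Put $\ell=(k_1-u)/2$ and $h=1-\ell$. Since $u>0>v$, the determinant condition is equivalent to $h\in(c_1/2,1)$ and
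$$t=\frac{\ell(2h-c_1)}{2h+c_2\ell},\qquad\frac2\alpha=\frac1{2h-c_1}-\frac{\ell}{2h+c_2\ell}.$$
The last expression has derivative $2(2h+c_2\ell)^{-2}-2(2h-c_1)^{-2}<0$. Thus $\alpha$ increases strictly with $h$, starting from $0$.

Equations (11)–(13) now read
$$z:=\frac QP=\frac{\ell(c_1-h)}{h+c_2\ell},\qquad\frac1P=k_1+u+2z,\qquad b=-\ell a,\qquad\frac{a^2}{P^2}=\frac{z^2-t^2}{\ell^2-t^2}.$$
Both $t$ and $z$ are less than $\ell$. Hence there are two admissible solutions if $z>t$, and none otherwise. The sign of $z-t$ is that of
$$(c_1-h)(2h+c_2\ell)-(2h-c_1)(h+c_2\ell).$$
This quadratic in $h$ has leading coefficient $3c_2-4<0$, is positive at $c_1/2$, and is negative at $c_1$. So the two solutions exist exactly for $\alpha$ in an interval $(0,\alpha_+)$. At its right endpoint $z=t$, so (14) holds and
$$\alpha_+=c_1+\frac{t}{1-t}(c_1-c_2),\qquad 0<t<1.$$

Exchanging the sources gives two solutions with $t>1$ exactly on an interval $(0,\alpha_-)$. The last formula shows that $\alpha_\pm=c$ if $c_1=c_2$, and that $\alpha_-<c_2<c_1<\alpha_+$ otherwise.

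Finally, when $\alpha\notin[c_2,c_1]$ and $t$ is given by (14),
$$(k_1-u)(k_2-v)-4=\frac{\chi(\alpha)}{4(\alpha-c_1)(\alpha-c_2)}. \tag{15}$$
If $c_1>c_2$, then $\chi(c_1)>0$, so $\alpha_\pm$ are the two roots of $\chi$. If $c_1=c_2$, then $\chi=4(k_1^2-4)(\alpha-c)^2$. In both cases $\chi$ is positive between its roots and negative outside them. Adding the counts proves the theorem. ∎

## 5 Convergence Analysis

### 5.1 The noise-free case

We begin with a lower bound on $\alpha$ that holds in every dimension.

**Proposition 1.** *Without noise, if $M\ge2$ and $\alpha<\max_jc_j$, then $J$ has a local minimum at which two outputs extract the same source.*

*Proof.* Let $\alpha<c_1$. Set $g_{11}=g_{21}=\sqrt p$ with $p=2/(2k_1+\alpha)$. Give each other output its own source $j\ne1$, with gain $k_j^{-1/2}$, and let all remaining entries vanish. This point is stationary. The matrix $\Lambda$ is block diagonal and positive definite, its $2\times2$ block having eigenvalues $2c_1p$ and $2(c_1-\alpha)p$.

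The form (8) splits into a part on the support of $G$ and a part off it. The latter is at least $\operatorname{tr}H^*\Lambda H$. On the support, $J$ is a strictly convex quadratic in the squared moduli, since $\alpha<2k_1$. So $\mathcal Q$ is positive definite transversally to the output phases. ∎

**Theorem 2.** *In the setting of Section 4, every local minimum of $J$ separates the sources if and only if $\alpha\ge\alpha_+$ when $k_1\ne k_2$, and if and only if $\alpha>2-k_1$ when $k_1=k_2$.*

*Proof.* Let $F(P,Q,a,b)$ be the minimum of $(J-2)/2$ over the phases of the entries. For an arbitrary $t>0$, put $u=\frac\alpha2(1-t)$, $v=-u/t$ and
$$\mathcal S_t=(k_1+u)P^2+4PQ+(k_2+v)Q^2-2P-2Q,\qquad\mathcal A_t=(k_1-u)a^2+4ab+(k_2-v)b^2.$$
Expanding (5) gives
$$F=\mathcal S_t+\mathcal A_t+\frac\alpha2\Big(\sqrt{t(P^2-a^2)}-\sqrt{(Q^2-b^2)/t}\Big)^2. \tag{16}$$

*Necessity.* By Proposition 1, it remains to treat $\alpha=c_1$ and $c_1<\alpha<\alpha_+$. Choosing $t=Q/P$ in (16) gives $F\ge\mathcal S+\mathcal A_{Q/P}$, with equality when $a=b=0$, where
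$$\mathcal S=k_1P^2+4PQ+k_2Q^2+\tfrac\alpha2(P-Q)^2-2P-2Q.$$
This quadratic is convex for $\alpha\ge c_1$, because then $(2k_1+\alpha)(2k_2+\alpha)\ge(4-\alpha)^2$.

If $c_1<\alpha<\alpha_+$, the solution of (4) with $a=b=0$ minimizes $\mathcal S$. By (15), $\mathcal A_{Q/P}$ is positive definite nearby. This solution is therefore an undesired local minimum.

If $\alpha=c_1$, then $(P,Q)=(2/(4-c_1),0)$ minimizes $\mathcal S$. The form $\mathcal A_t$ is positive definite for small $t>0$, and $F=\mathcal S+(k_1-\alpha/2)a^2$ when $Q=0$. Again we obtain an undesired local minimum.

*Sufficiency.* Let $\alpha\ge\alpha_+$ and $\alpha>c_1$. Consider first a local minimum with $g_{ij'}=0$. By Lemma 1, $g_{ij}\ne0$, so entry $(i,j')$ of (7) gives $g_{i'j}g_{i'j'}=0$. Either the sources are separated or both outputs extract source $j$. In the latter case (7) gives, with $p_l=|g_{lj}|^2$,
$$\det\Lambda=4c_j^2p_1p_2-2c_j\alpha(p_1^2+p_2^2)<0,$$
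contrary to Lemma 1.

By Theorem 1, the only other candidate has $a=b=0$ and $t$ given by (14). Fix this $t$. If $\alpha>\alpha_+$, then $\mathcal A_t$ is indefinite by (15). At fixed $(P,Q)$ the last term of (16) is of fourth order in $(a,b)$, so the candidate is a saddle.

If $\alpha=\alpha_+$, then $\mathcal A_t$ vanishes on the line $b=-\ell a$. For any nearby $(P,Q)$ with $Q\ge tP$, choose $a^2=(Q^2-t^2P^2)/(\ell^2-t^2)$ on that line. Then $F=\mathcal S_t$. The candidate is a saddle of the quadratic $\mathcal S_t$, since $0<k_1+u<2$ and $k_2+v<2$. One of two opposite descent directions satisfies $Q\ge tP$, so the candidate is not a local minimum. ∎

### 5.2 Any number of sources in Gaussian noise

The rest of this section proves our main result.

**Theorem 3.** *For every $c_0\in(0,1]$ there are $\varepsilon_0,C>0$, depending only on $c_0$, with the following property. Consider the model of Section 2 with any $M\le K\le N$. Suppose that (3) holds with*
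$$\varepsilon\le\varepsilon_0,\qquad\min_{j\le K}c_j\ge c_0,\qquad\alpha\ge2\max_jc_j.$$

*(a) Up to the phases of the outputs, $J$ has exactly $K!/(K-M)!$ local minima, one for each injection $\pi:\{1,\dots,M\}\to\{1,\dots,K\}$. With suitable phases, its outputs satisfy, for every $i$ and $j=\pi(i)$,*
$$E\Big|y_i-\frac{\hat s_j}{d_j\sqrt{2-c_j}}\Big|^2\le C\varepsilon^2,\qquad\sum_{l\ne j}|(WA)_{il}|^2\le C\varepsilon^2|(WA)_{ij}|^2.$$

*(b) If $N=K$, the Hessian has a negative eigenvalue at every other stationary point, and the gradient flow of $J$ converges to one of these minima from almost every initial $W$.*

For constant modulus sources, this covers every $\alpha\ge2$ and every channel whose SNR exceeds an absolute constant. By Proposition 1, for $M\ge2$ the factor $2$ in the condition on $\alpha$ cannot be replaced by a number below $1$.

From now on $B$ is a second-order point. Constants in $O(\cdot)$ depend only on $c_0$, and $o(1)$ tends to zero with $\varepsilon$, uniformly for fixed $c_0$. For matrices, both refer to the spectral norm. Lemma 1 and (7) give
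$$\Lambda G=2Y+O(\varepsilon),\qquad R=GG^*+O(\varepsilon). \tag{17}$$

#### 5.2.1 Locked outputs

Fix a small $\eta>0$. We call an entry $g_{ij}$ with $j\le K$ *locked* if the rest of its row and the rest of its column both have norm at most $\eta$. Its row and column are then also called locked.

For small $\eta$ and $\varepsilon$, a locked entry has $|g_{ij}|^2\ge1/3$. Locked entries therefore lie in distinct rows and columns. After relabelling and changing phases, they are $g_{11},\dots,g_{nn}>0$.

Put $X=\operatorname{diag}(g_{ii})$, $L=\operatorname{diag}(\lambda_i)$ and $C_n=\operatorname{diag}(c_i)$, for $i\le n$. Let $\Pi_M$ and $\Pi_N$ consist of the first $n$ columns of $I_M$ and $I_N$. The off-diagonal parts of the locked columns of $G$, $G^*$ and $\Lambda$ are
$$V=G\Pi_N-\Pi_MX,\qquad U=G^*\Pi_M-\Pi_NX,\qquad\Xi=\Lambda\Pi_M-\Pi_ML.$$
By definition, the columns of $U$ and $V$ are small. The next lemma shows that the whole matrices are small.

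**Lemma 2.** *There is $\eta>0$, depending only on $c_0$, such that for small $\varepsilon$ the matrices $U,V,\Xi$ are $O(\varepsilon)$, and $g_{ii}^2=(2-c_i)^{-1}+O(\varepsilon)$ for $i\le n$.*

*Proof.* Let $\beta=\|U\|+\|V\|+\|\Xi\|=O(1)$ and $\omega=\varepsilon+\eta\beta$. The constants below do not depend on $\eta$.

The matrix $Y\Pi_N-\Pi_MC_nX^3$ has absolute column sums at most $\eta^3$ and absolute row sums at most $\eta\|V\|^2$. Its norm is thus at most $\eta^2\|V\|$, and (17) gives
$$\Lambda V+\Xi X+\Pi_M(LX-2C_nX^3)=O(\omega).$$
Since $|(\Lambda V)_{ii}|\le\eta\|\Xi\|$ and $\Xi_{ii}=0$, the diagonal entries show that $L=2C_nX^2+O(\omega)$. In particular $\lambda_i\in[c_0/2,2]$ for $i\le n$, when $\eta$ and $\varepsilon$ are small. Also $r_i=g_{ii}^2+O(\omega)$, so $X^2=(2I+L)/4+O(\omega)$.

We now use this equation, its analogue for $G^*\Lambda\Pi_M$, and the expansion of $R\Pi_M$ from (17). They become
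$$\Lambda V+\Xi X=O(\omega),\qquad G^*\Xi+UL=O(\omega),\qquad GU+VX=\Xi/\alpha+O(\omega). \tag{18}$$
The last two give $VXL=R\Xi+\Xi L/\alpha+O(\omega)$. Multiplying the first by $XL$, we obtain
$$F:=\Lambda(R\Xi+\Xi L/\alpha)+\Xi L(2I+L)/4=O(\omega).$$

Column $i$ of $F$ is $\mathcal M(\lambda_i)\Xi e_i$, where
$$\mathcal M(t)=\Big(\Lambda+\frac{t(2+t)}4R_t^{-1}\Big)R_t,\qquad R_t=R+\frac t\alpha I.$$
For $t\in[c_0/2,2]$, Lemma 1 gives $R_t\succeq(c_0/8)I$ and $R_t=O(1)$. Because $\Lambda\succeq0$, both factors of $\mathcal M(t)$ have bounded inverses. Hence $\mathcal M^{-1}$ and its derivative are $O(1)$ on this interval. The identity
$$\Xi=\mathcal M(c_0/2)^{-1}F+\int_{c_0/2}^2(\mathcal M^{-1})'(t)\,F\,\operatorname{diag}(\mathbf 1_{\lambda_i\ge t})\,dt,$$
which is checked column by column, shows that $\Xi=O(\omega)$.

By (18), $U$ and $V$ are also $O(\omega)$. Thus $\beta=O(\varepsilon+\eta\beta)$, and a small enough $\eta$ gives $\beta=O(\varepsilon)$. The two relations between $L$ and $X^2$ then give the value of $g_{ii}^2$. ∎

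We fix this $\eta$ and let $\mathcal U$ be the set of rows that are not locked.

#### 5.2.2 The largest remaining entry

**Lemma 3.** *If $\mathcal U$ is nonempty, then $\mu:=\max_{i\in\mathcal U,\,j}c_j|g_{ij}|^2=o(1)$.*

*Proof.* Otherwise there is a sequence of instances with $\varepsilon\to0$ and $\mu\ge\delta>0$. Let $\mu$ be attained at $(i,j)$, with $g_{ij}>0$. By Lemma 2, column $j$ is not locked. We shall show that the rest of row $i$ and the rest of column $j$ tend to zero. Then $g_{ij}$ is eventually locked, which is a contradiction.

Divide $B,G$ by $g_{ij}$ and $R,\Lambda,D$ by $g_{ij}^2$, keeping the same names. Since $\delta\le g_{ij}^2\le1$, bounded quantities stay bounded. Relations (9), (10) and (17) are preserved, and so are
$$\Lambda=\alpha R-D,\qquad D_a-D_i=(\alpha/4-1)(\lambda_a-\lambda_i).$$

Write $c=c_j$, $\lambda=\lambda_i$, $r=r_i$ and $\rho=\rho_i$. Let $v=Ge_j=e_i+w$ and $G^*e_i=e_j+u$. Define
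$$q=\|u\|^2,\quad\sigma=\|w\|^2,\quad m=\sum_a|w_a|^4,\quad\nu=\frac1c\sum_bc_b|u_b|^4,\quad\theta=\frac{2c}\alpha\le1,\quad\tau=1-\frac\lambda{2c}.$$
Maximality gives $\nu\le q$ and $m\le\min(\sigma,\sigma^2)$. With (10), it also gives $\lambda_a\le2c$ for $a\in\mathcal U$. By Lemma 2, the restrictions of $w$ and $\rho$ to the locked rows tend to zero.

We pass to a subsequence on which these bounded scalars converge, and on which either $\alpha\le4$ throughout or $\alpha>4$ throughout. Terms tending to zero are omitted below. Large $\alpha$ causes no difficulty, since $\Lambda$, $\alpha\rho$ and $D/\alpha$ are bounded.

*Step 1: first-order relations.* We have $r=1+q$, $(\Lambda v)_a=2c|v_a|^2v_a$ and $v^*\Lambda v=2c(1+m)$. Let $t_a=\operatorname{Re}\bar w_a\rho_a$ and $T=\sum_at_a$. The equation $(\Lambda v)_i=2c$ and (10) give
$$T=\theta\tau,\qquad\lambda r+\alpha\|\rho\|^2=2c(1+\nu),\qquad\|\rho\|^2\le\theta(\tau+\nu). \tag{19}$$
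The Cauchy–Schwarz inequality for $\Lambda\succeq0$ gives
$$\lambda_a\ge\frac{2c|v_a|^6}{1+m},\qquad\text{and hence}\quad0\le\tau\le\tau_0:=\frac m{1+m}. \tag{20}$$

*Step 2: lower bounds on $q$.* With $\xi=\sqrt m\le\sigma$, we claim that
$$q\ge\frac{\sigma^2}{1+\sigma}\ge m-\tau_0,\qquad\text{and}\qquad q\ge\frac49\xi\ \text{ if }m\le1. \tag{21}$$
We may assume $\sigma>0$. Since $v^*Rv\ge\|v\|^4$,
$$(1+\sigma)^2\le\theta(1+m)+v^*Dv/\alpha. \tag{22}$$

If $\alpha>4$, then $D_a/\alpha\le r-\theta+c\tau/2$ for $a\in\mathcal U$. Using $m\le\sigma$ in (22), we get $\sigma-q\le\tau_0/2$. This implies (21), because $\tau_0\le\sigma/(1+\sigma)$ and $\tau_0\le\xi/2$.

If $\alpha\le4$, then $D_a=\alpha r-\frac\alpha4\lambda-(1-\frac\alpha4)\lambda_a$. By (20), both $\lambda$ and $\lambda_a$ are at least $2c|v_a|^6/(1+m)$. Hölder's inequality gives $\sum_a|w_a|^8\ge m^3/\sigma^2$. So (22) yields
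$$(1+\sigma)(\sigma-q)\le\Theta:=\frac{2m+m^2-m^3/\sigma^2}{1+m}.$$
With $\kappa=m/\sigma\le\min(1,\sigma)$,
$$(1+m)(\sigma-\Theta)=\sigma\big(1-2\kappa+\kappa^3+\kappa\sigma(1-\kappa)\big)\ge\sigma(1-\kappa)^2\ge0.$$
This proves the first claim. If $m\le1$, then
$$m^2-m^3/\sigma^2\le2\xi^3(\sigma-\xi)\le(1+m)(\sigma-\xi).$$
Hence $\Theta\le2\tau_0+\sigma-\xi$, and
$$q\ge\xi-\frac{2\xi^2}{(1+\xi)(1+\xi^2)}\ge\frac49\xi.$$
For the last step, the bound $\xi^3\ge\frac43\xi-\frac{16}{27}$ gives $(1+\xi)(1+\xi^2)-\frac{18}5\xi\ge\xi^2-\frac{19}{15}\xi+\frac{11}{27}>0$.

*Step 3: a rotation.* As in [8], we rotate in the plane spanned by $e_j$ and row $i$. Take $H=B(ue_j^*-e_ju^*)$, for which $\dot R=0$ exactly. Then $\dot G=ze_j^*-vu^*$, where
$$z=Re_i-v=qe_i+\rho-w.$$
Keeping only row $i$ and column $j$ on the right of (9), we obtain
$$z^*\Lambda z+2cq(1+m)\ge6c\Big(q^2+\nu+\sum_a(t_a-|w_a|^2)^2\Big). \tag{23}$$

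To bound $z^*\Lambda z$, note that $\alpha\rho=\Lambda e_i-\lambda e_i$. By (17), (19) and $c_b|g_{ib}|^2\le c$,
$$\alpha\|G^*\rho\|^2=\frac1\alpha\sum_b(2c_b|g_{ib}|^2-\lambda)^2|g_{ib}|^2\le2cT(1+\nu)-\lambda\|\rho\|^2.$$
Therefore
$$(R\Lambda R)_{ii}=\lambda r^2+2\alpha r\|\rho\|^2+\alpha\|G^*\rho\|^2-\rho^*D\rho\le2c\big((r+T)(1+\nu)+Z\big),$$
where $Z=\frac1{2c}(1-\frac\alpha4)\sum_a(\lambda_a-\lambda)|\rho_a|^2$. Moreover,
$$z^*\Lambda z=(R\Lambda R)_{ii}-4c\Big(r+\sum_a|w_a|^2t_a\Big)+2c(1+m).$$
Substitute into (23), and use $2pt+3(t-p)^2\ge\frac53p^2$ with $p=|w_a|^2$ and $t=t_a$. This gives
$$0\le T+Z-\tfrac23m+qm-3q^2+\nu(q+T-2).$$

By (19), $T+Z\le\tau+\tau(\tau+\nu)$ if $\alpha\le4$. If $\alpha>4$, then $Z\le(\frac12-\theta)(\tau+\nu)$, so $T+Z\le(\tau+\nu)/2$. Since $\tau_0(1+\tau_0)=m(1-\tau_0^2)$, both cases lead to
$$0\le m\big(\tfrac13-\tau_0^2\big)+qm-3q^2+\nu\big(q-2+\tau_0+\max(\tau_0,\tfrac12)\big). \tag{24}$$

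*Step 4: conclusion.* Suppose $m\ge1$. Then $\tau_0\ge1/2$ and $q\ge m-\tau_0\ge m/2$. The right side of (24) is affine in $\nu\in[0,q]$. At $\nu=0$ it is at most $m/12-m^2/4<0$. At $\nu=q$ it is at most
$$m/12+q(4\tau_0-2-m)\le m/12-q<0.$$
So $m<1$, and the last term of (24) is at most $q\max(q-1,0)$.

The function $qm-3q^2+q\max(q-1,0)$ decreases strictly for $q\ge4\xi/9$. Using (21) and $\tau_0\ge m/2$, we deduce
$$0\le m\big(\tfrac49\xi-\tfrac14\xi^4-\tfrac7{27}\big).$$
The maximum of $\frac49\xi-\frac14\xi^4$ is $\frac13(\frac49)^{1/3}$. This is less than $\frac7{27}$, because $\frac49<(\frac79)^3$. Hence $m=0$. Now (24) forces $q=0$, and (21) forces $\sigma=0$, as required. ∎

#### 5.2.3 Nearly Gaussian outputs

Lemma 3 leaves open the possibility of outputs that mix very many sources. Their fourth cumulants can be much smaller than $\varepsilon$, so additive errors are no longer acceptable. We return to the exact relations (7) and (9), and keep every error proportional to those cumulants.

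**Lemma 4.** *For small $\varepsilon$, $f_i=0$ for every $i\in\mathcal U$.*

*Proof.* By Lemma 3 and (10), $f_i$, $\lambda_i$ and $g_{ij}$ are $o(1)$ for $i\in\mathcal U$ and $j\le K$. By (6), $R_{\mathcal{UU}}\succeq(\frac12-o(1))I$. Lemma 2 extends this bound to $R$.

The rows of $Y$ indexed by $\mathcal U$ satisfy $|Y_{ij}|\le\sqrt\mu\,|g_{ij}|^2$, so they form a matrix of norm $O(\sqrt\mu)$. By (7), the same holds for the corresponding rows of $\Lambda$. Consequently
$$R_{\mathcal{UU}}=\tfrac12I+o(1),\qquad(R^{-1})_{\mathcal{UU}}=2I+o(1). \tag{25}$$
Let $f=\sum_{i\in\mathcal U}f_i$.

*Step 1: the locked columns contribute little to $f$.* Fix $i\in\mathcal U$. We have $\|\Lambda e_i\|^2\le\|\Lambda\|\lambda_i$, so (10) gives $\Lambda Re_i=O(f_i^{1/2})$. For $a\le n$, component $a$ of $\Lambda Re_i=2YG^*e_i$ equals
$$2c_ag_{aa}^3\bar g_{ia}+2\sum_{b\le K,\ b\ne a}Y_{ab}\bar g_{ib}.$$
By Lemma 2, the matrix $(Y_{ab})$ with $a\le n$ and $b\ne a$ has absolute row and column sums $O(\varepsilon^3)$. The Schur test on $\ell_4$ gives
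$$\Big(\sum_{a\le n}|g_{ia}|^4\Big)^{1/4}=O\big(f_i^{1/2}+\varepsilon^3f_i^{1/4}\big)=o(1)f_i^{1/4}.$$
It follows that
$$\sum_{i\in\mathcal U}\ \sum_{n<j\le K}c_j|g_{ij}|^4\ge(1-o(1))f. \tag{26}$$

*Step 2: one inequality for each remaining entry.* Let $P$ be the orthogonal projection onto the kernel of the locked rows of $B$. For $n<j\le K$, Lemma 2 gives $Pe_j=e_j+O(\varepsilon)$. The vector $z_j=BPe_j$ is supported on $\mathcal U$.

For $i\in\mathcal U$, let $h_i=B^*R^{-1}e_i$, write $g_{ij}=\zeta|g_{ij}|$ with $|\zeta|=1$, and take
$$H=\zeta e_i(Pe_j)^*-\bar\zeta z_jh_i^*.$$
The matrix $HB^*=\zeta e_iz_j^*-\bar\zeta z_je_i^*$ is skew-Hermitian, so $\dot R=0$.

We have $(z_j)_i=o(1)$, and hence $\dot g_{ij}=\zeta+o(1)$. By (25), $\|h_i\|^2=2+o(1)$ and $h_i^*Pe_j=e_i^*R^{-1}z_j=o(1)$. Since $2|e_i^*\Lambda z_j|\le\lambda_i+z_j^*\Lambda z_j$, inequality (9) yields
$$(6-o(1))\,c_j|g_{ij}|^2\le\lambda_i+2z_j^*\Lambda z_j. \tag{27}$$

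*Step 3: averaging.* Multiply (27) by $|g_{ij}|^2$ and sum over $i\in\mathcal U$ and $n<j\le K$. By (10), the first term on the right contributes at most $\sum_{i\in\mathcal U}\lambda_ir_i\le2f$.

For the second term, $\sum_{i\in\mathcal U}|g_{ij}|^2\le\|R_{\mathcal{UU}}\|=\frac12+o(1)$. On the coordinates in $\mathcal U$ we have $\sum_jz_jz_j^*\preceq R_{\mathcal{UU}}$, so
$$\sum_jz_j^*\Lambda z_j\le\|R_{\mathcal{UU}}\|\sum_{i\in\mathcal U}\lambda_i\le(2+o(1))f.$$
With (26), this gives $(6-o(1))f\le(4+o(1))f$. Hence $f=0$. ∎

#### 5.2.4 Proof of Theorem 3

*Location of the minima.* Suppose $i\in\mathcal U$. By Lemma 4 and (10), row $b_i$ of $B$ vanishes in its first $K$ coordinates and is orthogonal to the other rows. If $N=K$, this contradicts $r_i\ge1/2$.

If $N>K$, choose a row $b'$ of the same norm as $b_i$, supported on the first $K$ coordinates and orthogonal to the other $M-1<K$ rows. Replacing $b_i$ by $b_i\cos t+b'\sin t$ preserves $R$ and lowers $J$ by a positive multiple of $\sin^4t$. So $B$ is not a local minimum.

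Call a second-order point *proper* if every $f_i$ is positive. We have shown that all local minima are proper, and that all second-order points are proper when $N=K$. At a proper point every row is locked.

For an injection $\pi$, let $B_\pi$ have entries $\gamma_i=(2-c_{\pi(i)})^{-1/2}$ at $(i,\pi(i))$ and zeros elsewhere. Let $\mathcal T_\pi$ be the real vector space of matrices whose entries at these positions are real. By Lemma 2, after a change of phases each proper point lies in some $\mathcal T_\pi$ and satisfies
$$\|B-B_\pi\|\le C_1\varepsilon,\qquad\Lambda=\operatorname{diag}(2c_{\pi(i)}\gamma_i^2)+O(\varepsilon), \tag{28}$$
where $C_1$ depends only on $c_0$.

The vector $\tilde x=\Phi^*R_x^{-1/2}x$ has identity covariance, $y=B\tilde x$, and $\Delta^{-1}\hat s=(S_0\ \ 0)\tilde x$. So (28) implies the first estimate in (a). The second follows from $(WA)_{il}=d_lg_{il}$ and $c_0\le d_l^4\le1$.

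*Nondegeneracy.* For $H\in\mathcal T_\pi$, drop the nonnegative third term of (8) and use (28). This gives
$$\mathcal Q(H)\ge\sum_i\Big(4H_{i\pi(i)}^2+2c_{\pi(i)}\gamma_i^2\sum_{j\ne\pi(i)}|H_{ij}|^2\Big)-O(\varepsilon)\|H\|_F^2\ge\frac{c_0}2\|H\|_F^2. \tag{29}$$
The space $\mathcal T_\pi$ is transversal to the output phases, so every proper point is a local minimum.

*Uniqueness.* Let $B,B'\in\mathcal T_\pi$ be proper points satisfying (28), and put $H=B'-B$. Then
$$\operatorname{Re}\operatorname{tr}H^*(\Lambda'B'-\Lambda B)=\tfrac12\operatorname{tr}H^*(\Lambda+\Lambda')H+2\sum_i(r_i'-r_i)^2+\frac\alpha2\sum_{i\ne l}|R'_{il}-R_{il}|^2.$$
By (7), this equals $2\operatorname{Re}\operatorname{tr}H^*(Y'-Y)S$, which is the average of the last sum of (8) over the segment from $B$ to $B'$. The whole segment is within $C_1\varepsilon$ of $B_\pi$. The estimates that gave (29) therefore give $0\ge\frac{c_0}2\|H\|_F^2$, so $B=B'$.

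*Existence.* The arguments above apply equally with $S_t=I+t(S-I)$ in place of $S$, for $0\le t\le1$. Fix $\pi$. Consider the set of $t$ for which there is a second-order point in $\mathcal T_\pi$ within $C_1\varepsilon$ of $B_\pi$. It contains $0$, with the point $B_\pi$, and it is closed by compactness.

It is also open. By (29) and the implicit function theorem, such a point continues to a nondegenerate minimum on $\mathcal T_\pi$ for nearby $t$. By phase invariance, the continuation is a proper second-order point in the full space. It therefore satisfies (28) again, with the same $\pi$. So the set is $[0,1]$, which completes (a).

*Gradient flow.* The first assertion of (b) has been proved above. The cost is a polynomial and $J\ge\sum_i(r_i-1)^2$, so all trajectories are bounded. A bounded gradient trajectory of an analytic function converges to a stationary point [9].

At a stationary point with a negative Hessian eigenvalue, the centre-stable manifold theorem [10] gives a neighbourhood in which all trajectories that remain there lie on a manifold of positive codimension. Countably many of these neighbourhoods cover all such points. The preimages of their manifolds under the flow at integer times form a null set, as in [11]. This proves (b). ∎

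## 6 Examples

**Unequal kurtoses.** For one QPSK source and one 16-QAM source without noise, $k_1=1$ and $k_2=1.32$. Theorem 2 gives the exact condition $\alpha\ge\alpha_+\approx1.026$.

**Strong noise.** Some bound on $\varepsilon$ is needed, however large $\alpha$ is. Let $M=K=N=2$, $A=I$, $k_1=k_2=1$ and $\alpha\ge2$. Take $R_n=8uu^*$ with $u=(1,-1)^T/\sqrt2$.

In the whitened coordinates $(x_1+x_2)/\sqrt2$ and $(x_1-x_2)/(3\sqrt2)$, a row $(b_1,b_2)$ has
$$f_i=\tfrac12\big(|b_1|^2+|b_2|^2/9\big)^2+\tfrac29(\operatorname{Re}b_1\bar b_2)^2.$$
The matrix $\operatorname{diag}(\sqrt{r_1},\sqrt{r_2})$, with $r_1=2/3$ and $r_2=162/323$, is stationary. Its second variation splits into diagonal and off-diagonal parts, and is positive on real diagonal directions. With $z_1=\sqrt{r_2}H_{12}$ and $z_2=\sqrt{r_1}\,\bar H_{21}$, the off-diagonal part is at least
$$\tfrac23|z_1|^2-\tfrac13|z_2|^2+2|z_1+z_2|^2,$$
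which is positive definite. This is a local minimum at which each output contains both sources with equal power.

**Weak non-Gaussian noise.** Let $M=1$, $A=I_K$ and all $k_j=1$. Replace the Gaussian noise by $\sqrt\varepsilon\,s_0u$, where $s_0$ is an independent QPSK symbol and $u=(1,\dots,1)^T/\sqrt K$. Condition (3) still holds with $\Delta=I$.

Let $W=\gamma u^T$, with $\gamma>0$, minimize $J$ on the line through $u^T$. It is stationary by symmetry, and $\lambda_1(1+\varepsilon)=2\gamma^2(1/K+\varepsilon^2)$. In a direction $H$ orthogonal to $u$, the second variation is at least $(\lambda_1-6\gamma^2/K)\|H\|^2$, and there is no cross term with the radial direction. For $K>(2+3\varepsilon)/\varepsilon^2$, this point is therefore a local minimum that mixes all sources equally. So Theorem 3 fails without the Gaussian hypothesis.

## 7 Conclusion

For $\alpha\ge2\max_j(2-k_j)$, the mean CC-CMA cost of a memoryless mixture has only separating local minima once the Gaussian noise is below a level that does not depend on the size of the system. For two sources without noise, we found the complete root distribution and the exact range of $\alpha$. We have not computed $\varepsilon_0$, and we do not claim that the factor $2$ is optimal. The results concern the mean cost and its gradient flow; finite samples and convolutive channels are not covered.
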